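\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{figure}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wt}{\widetilde}

\title{Doubly Logarithmic Precision for Stationary Distributions\\
and Low-Precision Approximation of Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many significant bits the edge weights of a strongly connected directed graph need if its random walk is to be approximately preserved. Rounding each weight to the nearest floating-point number can require $\log(n/\epsilon)-O(1)$ bits to keep all $n$ stationary probabilities within a factor of $1\pm\epsilon$. We show that if the directions of rounding are coordinated, then $\log(1/\epsilon)+\log\log n+O(1)$ bits suffice, whatever the mixing time. For graphs on the same edge set this is optimal up to the additive constant. The rounding is found with polynomially many arithmetic operations.

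We then determine, up to a constant factor, the worst-case precision needed for the spectral approximation of [Cohen-Kelner-Peebles-Peng-Rao-Sidford-Vladu, STOC'17], again on the same edge set. Approximating the Schur complements onto all sets of at most $t$ vertices takes $\Theta(\log(t/\epsilon)+\log\log n)$ bits. The case $t=2$ yields all commute times, and $t=n$ is approximation of the whole graph. If the precision may vary between edges, an average of $O(\log(1/\epsilon)+\log\log n)$ bits suffices for the whole graph, and an average of $\log(1/\epsilon)+O(1)$ bits for the stationary distribution. Exponents are unrestricted throughout and are not counted.
\end{abstract}

\section{Introduction}

The weights of an undirected graph need very little precision. If each changes by a factor of $1\pm\epsilon$, the Laplacian changes by the same factor in the spectral order, and the stationary distribution and commute times change by $1\pm O(\epsilon)$. Hence $\log(1/\epsilon)+O(1)$ significant bits per weight are enough, however large the graph.

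For directed graphs, a notion of spectral approximation was introduced by Cohen, Kelner, Peebles, Peng, Rao, Sidford and Vladu~\cite{CKP17}. It has two parts. The diagonal scalings that make the two graphs Eulerian, which encode their stationary distributions, must agree up to $1\pm\epsilon$. The two resulting Eulerian Laplacians must also be close in a suitable operator norm. Their sparsification theorem does not use the tolerance in the first part: it produces \emph{strict} approximations, in which the scaling is unchanged. We ask whether this tolerance can be spent on shortening the weights. \emph{How many significant bits does an approximation of a directed graph need?}

The undirected argument fails for three reasons.
\begin{description}
\item[Errors compound:] On a path with edges in both directions, the ratio between the scalings of the two ends is $\prod_i w_{i,i+1}/w_{i+1,i}$. Rounding to the nearest $b$-bit number can change its logarithm by $\Theta(n2^{-b})$. Independent randomized rounding still gives fluctuations of order $\sqrt n\,2^{-b}$. Both methods need $\Omega(\log n)$ bits.
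\item[Errors create drift:] On a cycle with unit edges in both directions, multiply the clockwise weights by $1+\delta$, where $1/n\le\delta\le1$. The stationary distribution does not move, but the commute time between opposite vertices falls from $\Theta(n^2)$ to $\Theta(n/\delta)$.
\item[Exact repair is unavailable:] Directed sparsifiers control both effects by exactly restoring the balance of flow at every vertex. Short weights cannot do this for a fixed scaling. A graph on two vertices whose weights have an irrational ratio has no strict approximation of any finite precision.
\end{description}

We show that the errors can nevertheless be made to cancel. For the stationary distribution, the factor $n$ by which they are amplified drops to $\Theta(\log n)$, so the dependence of the precision on $n$ drops from $\log n$ to $\log\log n$.

\subsection{Previous Work}

\subsubsection{Perturbation Bounds and Precision}
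The closest earlier result is O'Cinneide's entrywise perturbation bound~\cite{OC93}. Relative errors of size $\delta$ in the transition rates change each stationary probability by a factor of $e^{O(n\delta)}$, so $\log(n/\epsilon)+O(1)$ bits suffice. The path above shows that this is sharp for arbitrary perturbations. Thiede, Van Koten and Weare~\cite{TVW} bound the sensitivity of a given chain to each of its entries. Jerrum~\cite{Jer} studies how accurately a chain must be simulated, and Skomra~\cite{Sko} bounds the bit-size of exact stationary distributions. We know of no earlier work that chooses the rounding errors so as to protect the stationary distribution of a general chain, and of no earlier bound of $o(\log n)$ bits.

\subsubsection{Directed Graph Approximation}
The approximations of~\cite{CKP17}, combined with the reductions of~\cite{CKP16}, led to nearly linear time solvers for directed Laplacians~\cite{CKK18}. Sparser approximations were later obtained from short cycle decompositions and discrepancy theory~\cite{CGP18,STZ,JSSTZ,LWZ}. These works reduce the number of edges of an Eulerian graph and keep its scaling fixed. We keep the edges and let the scaling move, so our results can be applied to their output.

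\subsubsection{Rounding and Purification}
Our proofs use several known ideas. Counting constraints at an extreme point is the method of Beck and Fiala~\cite{BF81}. For Markov decision processes it gives the theorem of Ross~\cite{Ross} that $r$ constraints require at most $r$ randomizations, of which Lemma~\ref{lem:extreme} is a version. Exact removal of randomization is known for nonatomic processes~\cite{FP02}. The weakly coupled subsets of Lemma~\ref{lem:subset} come from Laplacian solvers~\cite{KLPSS,CKK18}. Appendix~\ref{app:decomp} uses the expander decomposition and the contraction of heavy edges of Spielman and Teng~\cite{ST11}, with degree constraints on each expander as in~\cite{CKP17}. Our first lower bound follows the errors down a binary tree, as in Kunisky's discrepancy lower bounds~\cite{Kun}.

\subsection{Our Results}

Let $G$ be a strongly connected graph on $n\ge3$ vertices with arbitrary positive weights, and let $0<\epsilon\le1/2$. Every approximation below has the same edges as $G$, and the lower bounds concern the worst $G$.
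\begin{itemize}
\item \textbf{Stationary distributions:} The weights can be rounded to adjacent $b$-bit numbers so that the stationary probability of every vertex and every edge changes by a factor of at most $n^{O(2^{-b})}$ (Corollary~\ref{cor:bits}). The order of the exponent is optimal (Theorem~\ref{thm:tree}). The precision needed for relative error $\epsilon$ is therefore
\[
\log(1/\epsilon)+\log\log n\pm O(1).
\]
For $b=1$, all weights become powers of two at a polynomial loss. Rounding to the nearest power of two can lose $2^{\Omega(n)}$.
\item \textbf{Spectral approximation on small sets:} For $2\le t\le n$, the precision needed to $\epsilon$-approximate the Schur complements onto all sets of at most $t$ vertices at once is
\[
\Theta\big(\log(t/\epsilon)+\log\log n\big)
\]
(Theorems~\ref{thm:local}, \ref{thm:tree} and~\ref{thm:eight}). In particular, $\log(1/\epsilon)+9\log\log n+O(1)$ bits preserve all commute times together with the stationary distribution (Corollary~\ref{cor:commute}).
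\item \textbf{Average precision:} An average of $\log(1/\epsilon)+O(1)$ bits per edge preserves the stationary distribution, as for undirected graphs (Theorem~\ref{thm:avg}). An average of $O(\log(1/\epsilon)+\log\log n)$ bits gives an $\epsilon$-approximation of the whole graph (Theorem~\ref{thm:whole}), although some edge may need $\Omega(\log n)$.
\end{itemize}
The method applies whenever each vertex must pick its outgoing weights from a list of similar alternatives. It thus also rounds chains to regular multigraphs, and derandomizes policies in decision processes whose actions have similar transition probabilities (Corollary~\ref{cor:other}).

Our algorithm for the stationary distribution is polynomial, and we do not obtain an almost-linear running time. The results on spectral approximation are stated as existence theorems, and we have not optimized their constants.

\subsection{Paper Overview}
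\begin{itemize}
\item Section~\ref{sec:prelim} -- notation, Schur complements, and an outline of the proofs.
\item Section~\ref{sec:round} -- the rounding procedure and the stationary distribution.
\item Section~\ref{sec:spectral} -- additional constraints that give spectral approximation.
\item Section~\ref{sec:lower} -- lower bounds.
\item Appendix~\ref{app:facts} -- two facts about Eulerian Laplacians.
\item Appendix~\ref{app:decomp} -- the decomposition used in Section~\ref{sec:spectral}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\noindent\textbf{Graphs:} Graphs are directed and strongly connected. They may have loops but no parallel edges. The input $G$ has vertex set $V$ of size $n\ge2$ and $m\ge n$ edges with weights $w_{uv}>0$. We call $w_u=(w_{uv})_{v}$ the \emph{row} of $u$ and put $d_u=\sum_vw_{uv}$. The random walk moves from $u$ to $v$ with probability $w_{uv}/d_u$ and has stationary distribution $\pi$.

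\medskip\noindent\textbf{Precision:} A \emph{$b$-bit number} has the form $i2^j$ with integers $1\le i<2^b$ and $j$. Consecutive $b$-bit numbers have ratio between $1+2^{-b}$ and $1+2^{1-b}$. A \emph{$b$-bit version} of $G$ has the same edges as $G$ and $b$-bit weights. It is a \emph{$b$-bit rounding} if each weight was rounded up or down to an adjacent $b$-bit number.

\medskip\noindent\textbf{Misc:} We write $\log$ for $\log_2$. The notation $a'=e^{\pm\eta}a$ means $e^{-\eta}a\le a'\le e^\eta a$. Inequalities and absolute values of vectors and matrices are entrywise, and $y|_C$ is the restriction of $y$ to $C$. All implicit constants are absolute.

\subsection{Directed Laplacians}

\noindent\textbf{Scalings and Flows:} The Laplacian $\mathcal L=\mathbf D-\mathbf A^\top$ of $G$ has a positive kernel vector $x$, unique up to a scalar, called its \emph{Eulerian scaling}~\cite{CKP16}. The associated \emph{flow} is $f_{uv}=x_uw_{uv}$. The stationary probability of the edge $(u,v)$ is proportional to $f_{uv}$, and $\pi_u$ is proportional to $\sum_vf_{uv}$.

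A \emph{circulation} is a real matrix in which each row has the same sum as the corresponding column. Its entries may be negative. The flow $f$ is a circulation. For any circulation $\Delta$, define $\mL_\Delta$ by
\begin{equation}\label{eq:form}
y^\top\mL_\Delta z=\sum_{u,v}\Delta_{uv}(y_u-y_v)z_u=\sum_{u,v}\Delta_{uv}\,y_v(z_v-z_u).
\end{equation}
Then $\mL_f=\mathcal L\,\mathrm{diag}(x)$ and $\mL_{\Delta^\top}=\mL_\Delta^\top$. Adding constants to $y$ or $z$ does not change~\eqref{eq:form}, and loops do not contribute.

\medskip\noindent\textbf{Approximation:} Put $\norm y_f^2=y^\top\mL_fy=\frac12\sum_{u,v}f_{uv}(y_u-y_v)^2$. Let $\sigma_f(\Delta)$ be the least $\sigma\ge0$ such that
\[
|y^\top\mL_\Delta z|\le\sigma\norm y_f\norm z_f\qquad\text{for all }y,z.
\]
A flow $f'$ \emph{$\eta$-approximates} $f$ if $\sigma_f(f'-f)\le\eta$. By~\cite[Lemma 3.5]{CKP17}, this says that $\mL_{f'}$ is an $\eta$-approximation of $\mL_f$ in the sense of that paper. It implies $\norm y_{f'}^2\le(1+\eta)\norm y_f^2$, so $j$ successive $\eta$-approximations compose to a $((1+\eta)^j-1)$-approximation.

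\begin{definition}[{Directed Graph Approximation~\cite[Definition 3.2]{CKP17}}]\label{def:approx}
Let $G$ and $\wt G$ have the same vertices, and normalize their scalings $x$ and $\wt x$ to have mean $1$. Then $\wt G$ is an \emph{$\epsilon$-approximation} of $G$ if $(1-\epsilon)x\le\wt x\le(1+\epsilon)x$ and the flow $\wt f$ $\epsilon$-approximates $f$.
\end{definition}

On two vertices $u,v$, the flow $f_{uv}=x_uw_{uv}$ equals $\norm y_f^2$ for the indicator $y$ of $u$. An $\epsilon$-approximation therefore preserves $w_{uv}$ and $w_{vu}$ up to a factor of $\frac{1+\epsilon}{1-\epsilon}$.

\medskip\noindent\textbf{Schur Complements:} For nonempty $C\subseteq V$, let $h_C(a,v)$ be the probability that the first vertex of $C$ visited by the walk from $a$ is $v$, counting time $0$. The graph $\Sc(G,C)$ on $C$ has no loops and has weights
\begin{equation}\label{eq:schur}
w^C_{uv}=\sum_aw_{ua}h_C(a,v)\qquad(u\ne v).
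\end{equation}
Note that $h_C$ depends only on the rows outside $C$. We use the following standard facts. The Laplacian of $\Sc(G,C)$ is the Schur complement of $\mathcal L$. The vector $x|_C$ is a scaling of it, with flow $f^C_{uv}=x_uw^C_{uv}$. Schur complements compose, and they commute with transposition.

For $y\in\R^C$ let $(\mH y)_a=\sum_vh_C(a,v)y_v$. Let $\mH^*$ be the same extension operator for the reversed flow $f^\top$. For all $z\in\R^V$, \eqref{eq:form} gives
\begin{equation}\label{eq:ext}
(\mH y)^\top\mL_fz=y^\top\mL_{f^C}\,z|_C\qquad\text{and}\qquad z^\top\mL_f(\mH^*y)=(z|_C)^\top\mL_{f^C}\,y.
\end{equation}
In particular, $\norm{\mH y}_f=\norm{\mH^*y}_f=\norm y_{f^C}$.

\subsection{Overview of Approach}

\subsubsection{Rounding}
The scaling is a nonlinear function of the weights, and terms of second order in the rounding errors can add up along a path. We therefore never linearize. In the variables $(x,f)$, both conservation of flow and the requirement that each weight stay between its two possible roundings are linear. If we impose $r$ further linear equations and move to an extreme point, fewer than $r$ weights remain unrounded.

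Let $B$ be the set of vertices that still have an unrounded weight. We fix the scaling on all of $B$ except a subset $F$ of size $\Omega(|B|)$. We choose $F$ so that, in the Schur complement onto $B$, each of its vertices receives most of its flow from outside $F$. A maximum principle then keeps the whole scaling within $e^{\pm O(2^{-b})}$. The set $B$ shrinks by a constant factor, so $O(\log n)$ such phases complete the rounding.

\subsubsection{Controlling Drift}
A phase changes every flow by a small factor. As the cycle example shows, this does not give spectral approximation. However, a phase has room for $|B|/64$ more equations. We show that so few equations are enough to make every entrywise small circulation on $B$ spectrally small, up to polylogarithmic factors. The phase then approximates the Schur complement onto $B$. Adding any $t$ vertices to $B$ costs a factor of $O(t^2)$, so every set of $t$ vertices is served in every phase.

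\section{Rounding a Directed Graph}\label{sec:round}

In this section we give the rounding procedure. We state it for arbitrary sets of alternatives at each vertex.

\begin{definition}[Menus]
A system of \emph{$\delta$-narrow menus} for $G$ assigns to each vertex $u$ a polytope $Q_u$ of nonnegative vectors that contains $w_u$, such that $p'=e^{\pm\delta}p$ for all $p,p'\in Q_u$. A \emph{selection} is a graph in which the row of each $u$ is an extreme point of $Q_u$.
\end{definition}

Every graph with rows in the menus has the same edges as $G$. For such a graph, let $k_u$ be the dimension of the smallest face of $Q_u$ containing the row of $u$. We call $k=\sum_uk_u$ its \emph{freedom} and $B=\{u:k_u>0\}$ its \emph{active set}. Thus $|B|\le k$, and selections are the graphs with $k=0$.

For $b$-bit rounding, $Q_u$ is the box whose sides run from each weight rounded down to that weight rounded up. Then $\delta=\ln(1+2^{1-b})\le\min\{\ln2,\,2^{1-b}\}$, and $k$ counts the weights that are not yet $b$-bit numbers.

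\begin{theorem}[Selection]\label{thm:main}
Let $G$ have $\delta$-narrow menus with $\delta\le\ln2$. Some selection $\wt G$ has a scaling and flow with $\wt x=n^{\pm O(\delta)}x$ and $\wt f=n^{\pm O(\delta)}f$. Hence the stationary probability of every vertex and every edge changes by a factor of $n^{\pm O(\delta)}$.
\end{theorem}

\subsection{A Single Phase}

\begin{lemma}[Extreme Points]\label{lem:extreme}
Take $r$ linear functionals of the pair $(x,f)$, one of which is a coordinate $x_s$. There is a graph $G'$ with rows in the menus and freedom at most $r-1$ whose scaling and flow $(x',f')$ agree with $(x,f)$ on all the functionals. Its rows outside $B$ are those of $G$.
\end{lemma}
\begin{proof}
Replace each $Q_u$ by its smallest face containing $w_u$. Let $P$ be the set of pairs $(x',f')$ such that $x'\ge0$, each row $f'_u$ lies in $x'_uQ_u$, the matrix $f'$ is a circulation, and the functionals have their prescribed values. This is a polyhedron in the nonnegative orthant containing $(x,f)$, so it has an extreme point $(x',f')$.

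If $x'_v=0$, then $v$ has no outflow and hence no inflow, so $x'$ vanishes on its in-neighbors. By strong connectivity this contradicts $x'_s=x_s>0$. Thus $x'>0$, and the rows $w'_u=f'_u/x'_u$ define a graph $G'$ with scaling $x'$.

Let $k'$ be its freedom. The pair $(x'_u,f'_u)$ lies in the relative interior of the cone over the smallest face containing $w'_u$. The product of these cones has dimension $n+k'$. Being a circulation imposes at most $n-1$ independent equations. Extremality therefore forces $n+k'\le n-1+r$.
\end{proof}

\begin{lemma}[Weakly Coupled Subsets]\label{lem:subset}
For any loopless graph on $N\ge2$ vertices, there is a set $F$ of at least $N/32$ vertices, each of which receives at most $1/8$ of its incoming flow from $F$.
\end{lemma}
\begin{proof}
Put each vertex into $F_0$ independently with probability $1/16$. Let $\rho_u$ be the fraction of the flow into $u$ that comes from $F_0$. Then $\E\sum_{u\in F_0}(1-8\rho_u)=N/32$. The set $F=\{u\in F_0:\rho_u\le1/8\}$ has size at least this sum.
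\end{proof}

Figure~\ref{fig:phase} combines the two lemmas. The set $S$ in it is nonempty, because the vertices of $F$ receive flow from outside $F$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
$G'=\textsc{Phase}(G,\Lambda)$

\textbf{Input:} A graph $G$ with $\delta$-narrow menus, scaling $x$, flow $f$ and active set $B\ne\emptyset$, and a set $\Lambda$ of linear functionals of $(x,f)$.
\begin{enumerate}
\item If $|B|=1$, let $F=\emptyset$. Otherwise apply Lemma~\ref{lem:subset} to $\Sc(G,B)$ to obtain $F$.
\item Let $S=B\setminus F$.
\item Return the graph given by Lemma~\ref{lem:extreme} for $\Lambda$ and the coordinates $x_s$, $s\in S$.
\end{enumerate}
\end{minipage}}
\caption{One phase of the rounding procedure.}\label{fig:phase}
\end{figure}

\begin{lemma}[Phase Guarantee]\label{lem:phase}
Let $\delta\le\ln2$. The output of \textsc{Phase} has the following properties.
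\begin{enumerate}
\item The rows outside $B$ and the values of the functionals in $\Lambda$ are unchanged.
\item Its freedom is at most $\frac{31}{32}|B|+|\Lambda|$.
\item We have $x'=e^{\pm4\delta}x$ and $f'=e^{\pm4\delta}f$. Also $f'^C=e^{\pm4\delta}f^C$ for every $C\supseteq B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:extreme}, since $|S|-1\le\frac{31}{32}|B|$.

For $C\supseteq B$ the probabilities $h_C$ are unchanged. By~\eqref{eq:schur}, the rows of $\Sc(G,C)$ in $B$ change by $e^{\pm\delta}$ and its other rows do not change. Let $y_u=x'_u/x_u$ and $a=e^\delta\in[1,2]$. For $u\in F$, conservation of $f'^B$ and of $f^B$ at $u$ gives
\[
y_u=a^{\pm2}\sum_{v\in B}p_{vu}y_v,\qquad\text{where }p_{vu}=\frac{f^B_{vu}}{\sum_{v'}f^B_{v'u}}.
\]
Let $M\ge1\ge\mu$ be the maximum and minimum of $y$ on $B$. We have $y=1$ on $S$ and $\sum_{v\in F}p_{vu}\le1/8$ for $u\in F$. Hence $M\le a^2(7+M)/8$ and $\mu\ge a^{-2}(7+\mu)/8$, that is,
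\[
M\le\frac{7a^2}{8-a^2}\le a^3\qquad\text{and}\qquad\mu\ge\frac7{8a^2-1}\ge a^{-3}.
\]
The last inequalities hold on $[1,2]$ because $a(8-a^2)\ge7$ and $7a^3-8a^2+1=(a-1)(7a^2-a-1)\ge0$ there.

So $x$ changes by $e^{\pm3\delta}$ on $B$. Every flow out of a vertex of $B$, in $G$ or in $\Sc(G,C)$, changes by $e^{\pm4\delta}$. On $A=V\setminus B$, the vector $x|_A$ is $\mathcal L_{AA}^{-1}$ applied to the vector of inflows from $B$. This inverse is nonnegative and depends only on the rows in $A$. So $x$ changes by $e^{\pm4\delta}$ on $A$, and so do the flows out of vertices of $A$.
\end{proof}

\subsection{Stationary Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Repeat \textsc{Phase} until $B=\emptyset$, with any sets $\Lambda$ of size at most $|B|/64$, for instance empty ones. Each phase multiplies $|B|$ by at most $63/64$, so there are at most $64\ln n+1$ phases. Each changes $x$ and $f$ by $e^{\pm4\delta}$. Normalizing to probabilities at most squares the total factor.
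\end{proof}

\begin{corollary}[Fixed Precision]\label{cor:bits}
For every $b\ge1$, some $b$-bit rounding of $G$ changes the stationary probability of every vertex and every edge by a factor of $n^{\pm O(2^{-b})}$. Given the two roundings of each weight, it can be found deterministically with $n^{O(1)}$ arithmetic operations and comparisons.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the boxes, with $\Lambda=\emptyset$. The scaling and Schur complements are found by Gaussian elimination. Lemma~\ref{lem:subset} is derandomized by conditional expectations, since its sum is quadratic in the random choices. The polyhedron $P$ has $O(m)$ constraints and contains no line. From $(x,f)$ we reach an extreme point in $O(m)$ steps, each of which keeps all tight constraints tight and moves until another becomes tight.
\end{proof}

\begin{corollary}[Other Menus]\label{cor:other}
\leavevmode
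\begin{enumerate}
\item Let $\mathbf P$ be an irreducible transition matrix whose nonzero entries are at least $p$, and let $d\ge1/p$ be an integer. The entries of $d\mathbf P$ can be rounded to adjacent integers to give a multigraph with all out-degrees $d$ whose walk has stationary distribution $n^{\pm O(1/(dp))}\pi$.
\item Consider a finite Markov decision process in which any two actions at the same state have transition probabilities within a factor $e^\delta\le2$ of each other. Every stationary randomized policy with an irreducible chain can be replaced by a deterministic stationary policy whose stationary distribution is within a factor $n^{\pm O(\delta)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, intersect the integer box around each row of $d\mathbf P$ with the hyperplane of vectors of sum $d$. An extreme point has at most one fractional entry, and hence none. These menus are narrow with $\delta=\ln(1+1/\lfloor dp\rfloor)$. For the second, let $Q_u$ be the convex hull of the actions at $u$.
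\end{proof}

Few weights survive to the late phases, so it is cheap to give them more bits.

\begin{theorem}[Average Precision]\label{thm:avg}
For $0<\epsilon\le1/2$, there is a graph with the same edges as $G$ whose weights have $\log(1/\epsilon)+O(1)$ bits on average, and whose weights and stationary probabilities are all within a factor $1\pm\epsilon$ of those of $G$.
\end{theorem}
\begin{proof}
In phase $j=1,2,\dots$, take $\Lambda=\emptyset$ and use the $b_j$-bit boxes around the current weights, where $b_j=b+\lceil2\log j\rceil$. These boxes are nested, so every weight stays between its original $b$-bit roundings, and a weight that has been rounded never moves again. After phase $j$, at most $(63/64)^jn$ weights are not $b_j$-bit numbers. The total number of bits is at most
\[
mb+\sum_{j\ge1}(b_{j+1}-b)(63/64)^jn=mb+O(n).
\]
The logarithm of each flow changes by at most $\sum_j4\cdot2^{1-b_j}=O(2^{-b})$. Take $b=\log(1/\epsilon)+O(1)$.
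\end{proof}

\section{Spectral Approximation by Rounding}\label{sec:spectral}

We now use the spare functionals $\Lambda$. The main result of this section is the following.

\begin{theorem}[Approximation on Small Sets]\label{thm:local}
There is an absolute constant $c>0$ with the following property. Let $G$ have $\delta$-narrow menus with $\delta\le\ln2$. There is a single selection $\wt G$, satisfying the conclusions of Theorem~\ref{thm:main}, such that $\Sc(\wt G,R)$ is an $\epsilon$-approximation of $\Sc(G,R)$ for all nonempty $R\subseteq V$ and $0<\epsilon\le1/2$ with
\[
\delta\,|R|^2\log^9n\le c\,\epsilon.
\]
\end{theorem}

For sets of at most $t$ vertices, $\log(1/\epsilon)+2\log t+9\log\log n+O(1)$ bits therefore suffice.

\subsection{From Entrywise Bounds to Spectral Bounds}

If $|\Delta|\le f$ on $N$ vertices, then $\sigma_f(\Delta)$ can be of order $N$, as for a directed cycle. The next lemma shows that a few linear conditions exclude this. The number of edges and the range of the weights play no role.

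\begin{lemma}[Few Constraints]\label{lem:few}
Let $f$ be the flow of a graph on $N\ge2$ vertices, and let $0<r\le N$ be real. There is a set of at most $r$ linear functionals such that every circulation $\Delta$ with $|\Delta|\le f$ on which they vanish satisfies $\sigma_f(\Delta)=O\big((N/r)^4\log^8N\big)$.
\end{lemma}

Lemma~\ref{lem:decomp} gives the bound $O(\log N)$ using $O(N\log^2N)$ functionals, which is too many. We therefore first reduce the number of vertices, at no cost in functionals. Loops are discarded throughout.

\begin{lemma}[Halving]\label{lem:halve}
Let $f$ be the flow of a graph on $N\ge2$ vertices. There are a flow $\widehat f$ on at most $N/2$ vertices and a linear map $\Delta\mapsto\widehat\Delta$ of circulations such that $|\Delta|\le f$ implies
\[
|\widehat\Delta|\le\widehat f\qquad\text{and}\qquad\sigma_f(\Delta)\le8+9\,\sigma_{\widehat f}(\widehat\Delta).
\]
\end{lemma}
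\begin{proof}
Let $\bar f=(f+f^\top)/2$ and $[z]^2=\sum_{u,v}f_{uv}z_u^2$. For $|\Delta|\le f$, Cauchy--Schwarz in the two sums of~\eqref{eq:form} gives
\begin{equation}\label{eq:cs}
|y^\top\mL_\Delta z|\le\sqrt2\,\norm y_f[z]\qquad\text{and}\qquad|y^\top\mL_\Delta z|\le\sqrt2\,[y]\norm z_f.
\end{equation}
We also have $\norm z_f\le\sqrt2\,[z]$.

Let $S$ be the smaller side of a maximum cut for the weights $\bar f$. Each $u\notin S$ sends at least half of its $\bar f$-weight to $S$. Define a random map $s$ onto $S$ that fixes $S$ and sends $u\notin S$ to $v\in S$ with probability proportional to $\bar f_{uv}$. Then
\[
\E\,[y-y\circ s]^2\le2\sum_{u\notin S,\,v\in S}\bar f_{uv}(y_u-y_v)^2\le2\norm y_f^2.
\]
By the triangle inequality, $\E\norm{y\circ s}_f^2\le9\norm y_f^2$.

Move each entry $\Delta_{uv}$ to position $(s(u),s(v))$, and let $\widehat\Delta$ be the expectation of the result. Define $\widehat f$ in the same way. These are circulations on $S$, the support of $\widehat f$ is strongly connected, and $|\widehat\Delta|\le\widehat f$. Moreover,
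\[
(y|_S)^\top\mL_{\widehat\Delta}\,z|_S=\E\,(y\circ s)^\top\mL_\Delta(z\circ s)\qquad\text{and}\qquad\norm{y|_S}_{\widehat f}^2=\E\norm{y\circ s}_f^2.
\]
Now take expectations in
\[
y^\top\mL_\Delta z=(y-y\circ s)^\top\mL_\Delta z+(y\circ s)^\top\mL_\Delta(z-z\circ s)+(y\circ s)^\top\mL_\Delta(z\circ s).
\]
By~\eqref{eq:cs} and Cauchy--Schwarz, the first two terms contribute at most $2\norm y_f\norm z_f$ and $6\norm y_f\norm z_f$. The third contributes at most $9\sigma_{\widehat f}(\widehat\Delta)\norm y_f\norm z_f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Apply Lemma~\ref{lem:halve} $j$ times, stopping early if one vertex remains. In that case the last value of $\sigma$ is $0$ and we need no functionals. Otherwise apply Lemma~\ref{lem:decomp} to the last flow, and compose its functionals with the halving maps. There are $O(N2^{-j}\log^2N)$ of them, which is at most $r$ for some $j$ with $2^j=O((N/r)\log^2N)$. Undoing a halving multiplies $\sigma+1$ by at most $9<2^{3.5}$. Hence $\sigma_f(\Delta)=O(2^{3.5j}\log N)=O((N/r)^4\log^8N)$.
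\end{proof}

\subsection{Schur Complements onto Small Sets}

\begin{lemma}[Adding Vertices]\label{lem:add}
Let $f$ and $f'$ be flows on $B\cup R$, where $B\neq\emptyset$ and $|R|=t\ge1$, with the same hitting probabilities $h_B$. Suppose $|f'-f|\le\eta f$ and $f'^B$ $\eta$-approximates $f^B$. Then $f'$ is an $85\eta t^2$-approximation of $f$.
\end{lemma}
\begin{proof}
Given $y$, let $\bar y=\mH(y|_B)$, which is the same for both flows. The vector $g=y-\bar y$ vanishes on $B$, so it has at most $t$ nonzero entries, and $\bar y^\top\mL_fg=0$ by~\eqref{eq:ext}. Lemma~\ref{lem:support} gives
\[
\norm g_f^2=y^\top\mL_fg\le6t\norm y_f\norm g_f.
\]
Thus $\norm g_f\le6t\norm y_f$ and $\norm{y|_B}_{f^B}=\norm{\bar y}_f\le7t\norm y_f$. The last bound holds for every vector in place of $y$. Applying~\eqref{eq:ext} to both flows,
\[
y^\top\mL_{f'-f}\,z=(y|_B)^\top\mL_{f'^B-f^B}\,z|_B+g^\top\mL_{f'-f}\,z.
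\]
The first term is at most $49\eta t^2\norm y_f\norm z_f$ in absolute value. By Lemma~\ref{lem:support}, the second is at most $36\eta t^2\norm y_f\norm z_f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In each phase with $|B|\ge2$, apply Lemma~\ref{lem:few} to $f^B$ with $r=|B|/64$. Since $h_B$ does not change during the phase, $f'^B_{uv}=\sum_af'_{ua}h_B(a,v)$ is a fixed linear function of $f'$. Let $\Lambda$ consist of the functionals from the lemma composed with this function. If $|B|=1$, take $\Lambda=\emptyset$. The proof of Theorem~\ref{thm:main} applies to these choices, and they do not depend on $R$.

The functionals vanish on $f'^B-f^B$, which is bounded entrywise by $O(\delta)f^B$. So $f'^B$ $\eta$-approximates $f^B$ with $\eta=O(\delta\log^8n)$.

Fix $R$ and let $t=|R|$. By Lemma~\ref{lem:phase}, we can apply Lemma~\ref{lem:add} to $f^{B\cup R}$ and $f'^{B\cup R}$. For small enough $c$ we have $85\eta t^2\le1/4$, so Lemma~\ref{lem:schur} shows that $f'^R$ is a $170\eta t^2$-approximation of $f^R$. Composing over the $O(\log n)$ phases, the final and initial flows satisfy
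\[
\sigma_{f^R}(\wt f^R-f^R)=O(\delta t^2\log^9n).
\]

It remains to normalize. Scale both flows by a common factor so that $x$ has mean $1$ on $R$. Then $\alpha\wt x$ has mean $1$ on $R$ for some $\alpha=n^{\pm O(\delta)}$. Lemma~\ref{lem:support} gives $\sigma_{f^R}(f^R)\le6t$, so
\[
\sigma_{f^R}(\alpha\wt f^R-f^R)\le\alpha\,\sigma_{f^R}(\wt f^R-f^R)+6t|\alpha-1|=O(\delta t^2\log^9n).
\]
Also $\alpha\wt x=n^{\pm O(\delta)}x$. For small enough $c$, both conditions of Definition~\ref{def:approx} hold.
\end{proof}

\begin{corollary}[Commute Times]\label{cor:commute}
For $0<\epsilon\le1/2$ and $b=\log(1/\epsilon)+9\log\log n+O(1)$, some $b$-bit rounding of $G$ preserves the following up to $1\pm\epsilon$, for all $u\ne v$ at once: the probability $\pi_u$, the probability $q_{uv}$ that the walk from $u$ reaches $v$ before returning to $u$, and the commute time between $u$ and $v$.
\end{corollary}
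\begin{proof}
Apply Theorem~\ref{thm:local} with a small constant multiple of $\epsilon$. It preserves $\pi_u$ and the weight $w^{\{u,v\}}_{uv}=d_uq_{uv}$, and $d_u$ changes by $e^{\pm\delta}$. The commute time equals $1/(\pi_uq_{uv})$ in any irreducible chain~\cite[Chapter 2]{AF}.
\end{proof}

\subsection{Approximating the Whole Graph}

\begin{theorem}[Whole Graph]\label{thm:whole}
For $0<\epsilon\le1/2$, the graph $G$ has an $\epsilon$-approximation with the same edges in which all but $O(n/\log n)$ weights have $O(\log(1/\epsilon)+\log\log n)$ bits, and the rest have $O(\log(n/\epsilon))$ bits. The average is $O(\log(1/\epsilon)+\log\log n)$ bits.
\end{theorem}
\begin{proof}
Use the $b$-bit boxes, normalize $x$ to have mean $1$, and run phases while the freedom $k$ exceeds $128n/\log n$. Let $\Lambda$ consist of $\sum_ux_u$ and the functionals of Lemma~\ref{lem:few} for the current flow on all of $V$, with $r=n/\log n$. Then $|\Lambda|\le2n/\log n\le k/64$. Since $|B|\le k$, each phase multiplies $k$ by at most $63/64$, and there are $O(\log n)$ phases.

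Each phase keeps the normalization, changes $x$ by $e^{\pm4\delta}$, and produces an $O(\delta\log^{12}n)$-approximation of the flow. For $b=\log(1/\epsilon)+13\log\log n+O(1)$ we obtain an $(\epsilon/3)$-approximation of $G$.

Round the at most $128n/\log n$ remaining weights to $b'\ge b$ bits in any direction. By the Markov chain tree theorem, $x_v$ is proportional to a sum of products of $n-1$ weights. So the normalized scaling and flow change by $e^{\pm O(n2^{-b'})}$. By Lemma~\ref{lem:support}, this step is an $(\epsilon/3)$-approximation for some $b'=O(\log(n/\epsilon))$. The two steps compose to an $\epsilon$-approximation. As $m\ge n$, the average number of bits is at most $b+128b'/\log n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold for all $b$-bit versions, including those whose weights are far from the original ones. Put $\gamma=2^{-b-1}\le1/4$. The ratio of two $b$-bit numbers is either at most $1$ or at least $1+2\gamma$. If two edges have weights $1+\gamma$ and $1$, every $b$-bit version therefore changes their ratio by a factor of at least $1+\gamma/2$.

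\begin{theorem}[Binary Tree]\label{thm:tree}
For all $n\ge3$ and $b\ge1$ there is a graph $G$ on $n$ vertices such that every $b$-bit version $\wt G$ changes some stationary probability, and some commute time, by a factor of $n^{\Omega(2^{-b})}$. Moreover, if $\epsilon\le1/2$ and $\Sc(\wt G,R)$ is an $\epsilon$-approximation of $\Sc(G,R)$ for all pairs $R$, then $\epsilon=\Omega(2^{-b}\log n)$.
\end{theorem}
\begin{proof}
Take a complete binary tree with root $o$ and depth $h=\lfloor\log(n+1)\rfloor-1$. Each internal vertex has edges to its children with weights $1+\gamma$ and $1$. Each leaf has a unit edge back to $o$. Subdivide one of these return edges to reach $n$ vertices.

Fix a $b$-bit version. At an internal vertex let $p_1,p_2\ge1/3$ be the original branching probabilities and $a_1p_1,a_2p_2$ the new ones, with $a_1\ge a_2$. Then $a_1p_1+a_2p_2=1$ and $a_1\ge(1+\gamma/2)a_2$. It follows that $a_2\le1$ and
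\[
1\le a_1\Big(\frac23+\frac1{3(1+\gamma/2)}\Big),\qquad\text{so}\qquad a_1\ge1+\gamma/8.
\]
For a leaf $v$, the probability $q_{ov}$ is the product of the branching probabilities on the way to $v$. Let $v$ be reached by always following $a_1$, and $v'$ by always following $a_2$. The ratio $q_{ov}/q_{ov'}$ grows by a factor of at least $(1+\gamma/8)^h=n^{\Omega(2^{-b})}$.

For any weights and any leaf $v$, we have $\pi_v=\pi_oq_{ov}$, the commute time between $o$ and $v$ is $1/(\pi_oq_{ov})$, and $w^{\{o,v\}}_{ov}=d_oq_{ov}$. Each of these three quantities thus changes by a factor of at least $(1+\gamma/8)^{h/2}$ at $v$ or at $v'$. Under the hypothesis of the last claim, this factor is at most $\frac{1+\epsilon}{1-\epsilon}\le e^{3\epsilon}$.
\end{proof}

\begin{theorem}[Two Cycles]\label{thm:eight}
For all $5\le t\le n$ and $b\ge1$ there are a graph $G$ on $n$ vertices and a set $R$ of at most $t$ vertices with the following property. If $\wt G$ is a $b$-bit version and $\Sc(\wt G,R)$ is an $\epsilon$-approximation of $\Sc(G,R)$, then $\epsilon=\Omega(2^{-b}t)$.
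\end{theorem}
\begin{proof}
Let $R$ consist of two directed cycles of length $\ell=\lfloor(t+1)/2\rfloor\ge3$ that share one vertex $o$. Their edges out of $o$ have weights $1+\gamma$ and $1$, and all other weights are $1$. Join each remaining vertex to $o$ in both directions. The Schur complement onto $R$ just deletes these vertices.

The flow is constant on each cycle, and the ratio of the two constants is the ratio of the two weights at $o$. So on one of the cycles the old and new constants satisfy $|\wt J/J-1|\ge\gamma/5$. Number this cycle from $o=0$ and let $\theta=2\pi/\ell$. Put $y_i=\cos i\theta$ and $z_i=\sin i\theta$ on it, and make both vectors constant on the other cycle. Then
\[
y^\top\mL_{\wt f^R-f^R}\,z=(\wt J-J)\tfrac\ell2\sin\theta\qquad\text{and}\qquad\norm y_{f^R}^2=\norm z_{f^R}^2=J\tfrac\ell2(1-\cos\theta).
\]
Hence $\epsilon\ge(\gamma/5)\cot(\theta/2)=\Omega(\gamma\ell)$.
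\end{proof}

For $t=n$, Theorem~\ref{thm:eight} also applies to approximation of the whole graph: extend $y$ and $z$ to the remaining vertices by their values at $o$. Together, the two theorems give
\[
b\ge\log(1/\epsilon)+\max\{\log t,\ \log\log n\}-O(1),
\]
which matches Theorem~\ref{thm:local} up to a constant factor.

\begin{thebibliography}{99}\small
\bibitem{AF} D. Aldous and J. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.
\bibitem{BF81} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem{CGP18} T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS 2018. arXiv:1805.12051.
\bibitem{CKK18} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018. arXiv:1811.10722.
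\bibitem{CKP17} M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC 2017. arXiv:1611.00755.
\bibitem{CKP16} M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS 2016. arXiv:1608.03270.
\bibitem{FP02} E. A. Feinberg and A. B. Piunovskiy. Nonatomic total rewards Markov decision processes with multiple criteria. \emph{J. Math. Anal. Appl.} 273, 2002.
\bibitem{JSSTZ} A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian and Y. Zhao. Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172.
\bibitem{Jer} M. Jerrum. On the approximation of one Markov chain by another. arXiv:math/0312340.
\bibitem{Kun} D. Kunisky. The discrepancy of unsatisfiable matrices and a lower bound for the Koml\'os conjecture constant. \emph{SIAM J. Discrete Math.} 37, 2023.
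\bibitem{KLPSS} R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.
\bibitem{LWZ} L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
\bibitem{Mat} P. Mathieu. Carne--Varopoulos bounds for centered random walks. \emph{Ann. Probab.} 34, 2006.
\bibitem{OC93} C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65, 1993.
\bibitem{Ross} K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. \emph{Oper. Res.} 37, 1989.
\bibitem{STZ} S. Sachdeva, A. Thudi and Y. Zhao. Better sparsifiers for directed Eulerian graphs. arXiv:2311.06232.
\bibitem{Sko} M. Skomra. Optimal bounds for bit-sizes of stationary distributions in finite Markov chains. arXiv:2109.04976.
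\bibitem{ST11} D. A. Spielman and S.-H. Teng. Spectral sparsification of graphs. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{TVW} E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.
\end{thebibliography}

\appendix
\section{Linear Algebra Facts}\label{app:facts}

The first fact adapts the usual bound by cycle decomposition~\cite{Mat,CKP16}.

\begin{lemma}[Small Support]\label{lem:support}
Let $f$ be a flow, $\Delta$ a circulation with $|\Delta|\le f$, and $g$ a vector with at most $t$ nonzero entries. For every $z$, both $|g^\top\mL_\Delta z|$ and $|z^\top\mL_\Delta g|$ are at most $6t\norm g_f\norm z_f$. In particular, $\sigma_f(\Delta)\le6N$ on $N$ vertices.
\end{lemma}
\begin{proof}
First let $\Gamma$ be the unit flow around a simple cycle. By~\eqref{eq:form}, $g^\top\mL_\Gamma z=\sum_{(u,v)\in E'}g_v(z_v-z_u)$, where $E'$ consists of the at most $t$ edges of the cycle whose head lies in the support of $g$. If $E'$ is the whole cycle, subtract a constant from $g$ so that it vanishes somewhere on the cycle. In either case, walking backwards along the cycle to a zero of $g$ uses only edges of $E'$. Hence
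\[
|g^\top\mL_\Gamma z|\le\Big(\sum_{(u,v)\in E'}|g_v-g_u|\Big)\Big(\sum_{(u,v)\in E'}|z_v-z_u|\Big)\le2t\norm g_\Gamma\norm z_\Gamma.
\]
Every nonnegative circulation is a nonnegative combination of cycles, so by Cauchy--Schwarz the same bound holds for it. Apply this to $\Delta+f\le2f$ and to $f$, and subtract. Reversing all edges gives the other bound.
\end{proof}

\begin{lemma}[Schur Complements]\label{lem:schur}
If $f'$ $\eta$-approximates $f$ with $\eta\le1/4$, then $f'^C$ $2\eta$-approximates $f^C$ for every nonempty $C$.
\end{lemma}
\begin{proof}
Let $\mH'$ be the forward extension operator of $f'$, and $\mH^*$ the backward extension operator of $f$. For $y,z\in\R^C$, \eqref{eq:ext} and the inequality $\norm\cdot_{f'}^2\ge(1-\eta)\norm\cdot_f^2$ give
\[
|y^\top\mL_{f'^C-f^C}\,z|=|(\mH'y)^\top\mL_{f'-f}(\mH^*z)|\le\frac\eta{\sqrt{1-\eta}}\norm y_{f'^C}\norm z_{f^C}.
\]
The coefficient is at most $1.2\eta\le0.3$. Taking $z=y$ shows that $\norm y_{f'^C}\le1.2\norm y_{f^C}$. Substituting this proves the claim.
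\end{proof}

\section{Decomposition}\label{app:decomp}

The flows of a graph can span an exponential range even when all its weights are small integers. We therefore need a decomposition whose size does not depend on this range.

\begin{lemma}\label{lem:decomp}
Let $f$ be the flow of a loopless graph on $N\ge2$ vertices. There are $O(N\log^2N)$ linear functionals such that every circulation $\Delta$ with $|\Delta|\le f$ on which they vanish has $\sigma_f(\Delta)=O(\log N)$.
\end{lemma}
\begin{proof}
In this proof, connectivity ignores directions. An edge $e$ has \emph{level} $j$ if $2^j\le f_e<2^{j+1}$. Let $\ell=\lceil20\log N\rceil$. The \emph{$j$-clusters} are the components of the graph of edges of level at least $j+\ell$.

\medskip\noindent\emph{Pieces.} Form an unweighted multigraph from the edges of level $j$ by contracting the $j$-clusters. Each resulting loop is a piece by itself. Let $n_j$ count the clusters incident to the other edges, which we divide as follows.

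Repeatedly delete the edges of any cut of conductance less than $\phi=1/(4\log(2N^2))$ inside a current component, and charge them to the side of smaller volume. Each end of an edge is charged at most $\phi$ at a time, and the volume of its component then halves. So at most half of the edges are deleted. The remaining components that contain edges become pieces, and we repeat the process on the deleted edges. Each cluster lies in $O(\log N)$ of these pieces. By Cheeger's inequality, each has normalized spectral gap $\Omega(1/\log^2N)$.

\medskip\noindent\emph{Functionals.} For each piece $P$ other than a loop, and each of its clusters, take the net $\Delta$-flow out of that cluster along the edges of $P$. Let $c_j$ be the number of components of the graph of edges of level at least $j$. Each of the $n_j$ clusters shares such a component with another cluster, so $n_j\le2(c_{j+\ell}-c_j)$. Summing gives $\sum_jn_j\le2\ell N$. There are thus $O(N\log^2N)$ functionals. Assume they vanish on $\Delta$.

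\medskip\noindent\emph{Closing the pieces.} Fix a spanning tree of maximum $f$-weight. It restricts to a spanning tree of each $j$-cluster, with edges of level at least $j+\ell$. Let $\Delta_P$ be the restriction of $\Delta$ to a piece $P$ of level $j$. Its net outflow from every $j$-cluster is zero. So there is a signed flow $\tau_P$ on the tree edges inside the clusters of $P$ such that $\Delta_P+\tau_P$ is a circulation, and $|\tau_P|\le N^22^{j+1}$. The sum $\sum_P\tau_P$ is a circulation supported on a tree, so it is zero. Hence $\Delta=\sum_P(\Delta_P+\tau_P)$. For any constants $\zeta_P$, \eqref{eq:form} gives
\begin{equation}\label{eq:pieces}
y^\top\mL_\Delta z=\sum_P\ \sum_{e=(u,v)}(\Delta_P+\tau_P)_e\,(y_u-y_v)(z_u-\zeta_P).
\end{equation}

\medskip\noindent\emph{The estimate.} Let $\norm y_f=\norm z_f=1$. Across an edge $e$, both vectors change by at most $\sqrt{2/f_e}$. Within a $j$-cluster, $z$ therefore varies by at most $\theta_j=\sqrt2\,N^{-9}2^{-j/2}$. Pick a representative vertex in each cluster. Let $\zeta_P$ be the average of $z$ over the representatives of the clusters of $P$, weighted by degree in $P$. Write $\mathcal E_P(z)=\sum_{(u,v)\in P}f_{uv}(z_u-z_v)^2$, so that $\sum_P\mathcal E_P(z)=\sum_P\mathcal E_P(y)=2$.

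Apply the spectral gap of $P$ to the values of $z$ at the representatives. Replacing a vertex by its representative costs at most $\theta_j$, so
\[
\sum_{(u,v)\in P}f_{uv}(z_u-\zeta_P)^2\le O(\log^2N)\big(\mathcal E_P(z)+N^22^j\theta_j^2\big)=O(\log^2N)\big(\mathcal E_P(z)+N^{-16}\big).
\]
For a loop the same bound is immediate. There are at most $N^2$ pieces. By Cauchy--Schwarz, the terms of~\eqref{eq:pieces} that involve the $\Delta_P$ sum to $O(\log N)$ in absolute value.

Finally, the vertices in the clusters of $P$ are connected by edges of level at least $j$, so $|z_u-\zeta_P|\le\sqrt2\,N2^{-j/2}$ on them. On each of the fewer than $N$ edges used by $\tau_P$, we have $|y_u-y_v|\le\sqrt2\,N^{-10}2^{-j/2}$. The terms that involve $\tau_P$ thus contribute at most $4N^{-6}$ for each piece, and at most $4N^{-4}$ in total.
\end{proof}

\end{document}
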